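# Pointwise Description of the Good Measures of a Monotone Elliptic System

Claude

*Autonomous unpublished manuscript*

We study the Dirichlet problem for \(-\Delta u+\beta(x,u)\ni\mu\) in a smooth bounded domain, where \(u\) and the bounded measure \(\mu\) are \(\mathbb R^d\)-valued. Here \(\beta(x,\cdot)\) is an everywhere defined maximal monotone graph through the origin, measurable in \(x\) and integrably bounded on bounded sets. Solutions are taken in a renormalized sense, which is the usual one under an angle-type condition. The solution is unique, and it exists exactly when the density of \(\mu\) lies almost everywhere in a certain closed convex set \(\Gamma(x)\). When \(\beta\) is a subdifferential, an explicit integral test defines a convex set containing \(\Gamma(x)\). The two sets agree where the larger one has an interior point. They also agree under a finite length condition, satisfied by every \(x\)-independent potential definable in an o-minimal structure. Otherwise they can differ.

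## INTRODUCTION

This paper is concerned with two questions about the system

\[
-\Delta u+\beta(x,u)\ni\mu\ \text{ in }\Omega\subset\mathbb R^N,\qquad u=0\ \text{ on }\partial\Omega, \tag{$P_\mu$}
\]

in which \(u\) and \(\mu\) take values in \(\mathbb R^d\) and \(\beta(x,\cdot)\) is monotone. The main case is \(\beta=\partial j\) with \(j\) a convex integrand.

**FIRST QUESTION.** Bénilan and Brezis [5] discovered, while studying the Thomas–Fermi problem, that \((P_\mu)\) may have no solution. Call \(\mu\) *good* if it has one. What is the structure of the set \(\mathcal G\) of good measures? The variational treatment of such equations [2] was one of the two motivations of Bouchitté and Valadier [7]. In their representation theorem, a convex integrand which is merely measurable in \(x\) acts on singular vector measures through a field of closed convex sets. One may ask whether \(\mathcal G\) is governed by such a field.

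**SECOND QUESTION.** Can one decide whether \(\mu\) is good by inspecting \(\mu\) and \(j\), without solving an equation?

For \(d=1\), Baras and Pierre [3] settled the case of powers by a capacity condition. Vázquez [22] settled the exponential in the plane, and Bartolucci, Leoni, Orsina, and Ponce [4] gave a sufficient condition for it when \(N\ge3\). Brezis, Marcus, and Ponce [8] proved that \(\mathcal G\) is a closed convex lattice and that every measure has a nearest good measure. Klimsiak [19] extended this theory to Dirichlet operators. These structure theorems rest on the order of \(\mathbb R\), through largest subsolutions.

For \(d\ge2\) there is no such order. Klimsiak [17, 18] proved existence for data which do not charge polar sets. Particular systems of two equations are treated by Bidaut-Véron and Yarur [6] and by Lin, Ponce, and Yang [20]. We know of no earlier necessary and sufficient condition for general monotone systems.

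Our method uses distances instead of order. To every \(\mu\), good or not, we attach a function \(\bar u\) such that \(|\bar u-u'|\) is at most the Green potential of \(|\mu-\mu'|\) whenever \(u'\) solves \((P_{\mu'})\). Homogeneous functions commute with the Green operator up to a negligible error. Hence Euclidean geometry can be applied to these inequalities at almost every singular point.

In Section 3 we deduce, under hypotheses (H1) and (H2) of Section 1, that for each bounded positive measure \(m\) there is a closed convex valued multifunction \(\Gamma_m\) with

\[
\operatorname{dist}(\mu,\mathcal G)=\int_\Omega \operatorname{dist}\Big(\frac{d\mu}{dm}(x),\Gamma_m(x)\Big)\,dm(x)\qquad(\mu\ll m).
\]

The measure \(\mu\) is good exactly when this integral vanishes. No growth condition in \(u\) is imposed, and \(\beta\) need not be a subdifferential. As in [17], the absorption term is not required to be integrable. Our solutions are the usual weak solutions whenever it is integrable, and it always is under the angle-type condition (H4).

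In Section 4 we compute \(\Gamma_m\) for \(\beta=\partial j\). If \(j\) does not depend on \(x\), every \(z\in\Gamma_m(x)\) satisfies

\[
\int_0^1\ \min_{|\zeta-z|\le\varepsilon}\ j\big(M(x,r)\zeta\big)\,\frac{r\,dr}{M(x,r)^2}<\infty\qquad\text{for all }\varepsilon>0,
\]

where \(M\) is a truncated Newtonian potential of \(m\). The converse holds where the set of such \(z\) has an interior point. It also holds under a finite length condition (H5), for instance when \(j\) is semialgebraic or is built from semialgebraic functions, exponentials and logarithms. For \(j\) measurable in \(x\) the same statements hold with a test along Brownian paths.

Section 5 gives the exact solvability condition for systems of Toda type in every dimension \(N\ge2\), and a capacity criterion for all convex semialgebraic potentials. It also exhibits two effects which have no scalar counterpart. A Dirac mass can be good although \(j\) grows too fast along every ray. Conversely, without (H5), a Dirac mass can pass the test and not be good.

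## 1. NOTATIONS

Throughout, \(\Omega\) is a smooth bounded domain of \(\mathbb R^N\), \(N\ge2\), and \(\mathbb R^d\) carries the Euclidean norm. We write \(\mathcal M^d\) for the bounded \(\mathbb R^d\)-valued measures on \(\Omega\), with \(\|\mu\|=|\mu|(\Omega)\), and \(\mathcal M_+\) for the bounded positive measures. Integrable functions are regarded as measures. Unless a measure is named, "a.e." refers to Lebesgue measure.

If \(\Psi\) is continuous and positively homogeneous of degree one, \(\Psi(\nu)\) denotes the measure \(\Psi(d\nu/dm)\,m\). It is the same for all \(m\) with \(\nu\ll m\) [13].

The Green function of \(-\Delta\) is \(G(x,y)\), and \(G\mu=\int G(\cdot,y)\,d\mu(y)\). The operator \(G\) is bounded from \(\mathcal M^d\) to \(W_0^{1,p}\) for \(p<N/(N-1)\). We fix a smooth \(\eta:[0,\infty)\to[0,1]\) equal to \(1\) on \([0,1]\) and to \(0\) on \([2,\infty)\).

For a measurable set \(D\subset\Omega\), let \(\mathcal T(D)\) be the space of functions in \(H_0^1(\Omega)\cap L^\infty\), scalar or vector valued, which vanish a.e. outside \(D\). Their gradients also vanish a.e. outside \(D\). We say that \(-\Delta w+\tau=0\) *on* \(D\) if \(w\in W_0^{1,1}(\Omega)\), \(\nabla w\in L^2(D)\), \(\tau\in L^1(D)\), and

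\[
\int_D\nabla w\cdot\nabla\varphi+\int_D\tau\cdot\varphi=0\qquad\text{for all }\varphi\in\mathcal T(D).
\]

This property passes to measurable subsets of \(D\).

We always suppose:

**(H1)** \(\beta(x,\cdot)\) is maximal monotone with domain \(\mathbb R^d\), \(0\in\beta(x,0)\), and the resolvents of \(\beta(x,\cdot)\) are measurable in \(x\).

**(H2)** For each \(R\) there is \(b_R\in L^1(\Omega)\) such that \(|\sigma|\le b_R(x)\) whenever \(\sigma\in\beta(x,z)\) and \(|z|\le R\).

Both follow from:

**(H3)** \(\beta=\partial j\), where \(j:\Omega\times\mathbb R^d\to[0,\infty)\) is Borel and convex in \(z\), \(j(x,0)=0\), and \(j(\cdot,z)\in L^1\) for every \(z\).

Under (H1), \(\beta(x,\cdot)\) is upper semicontinuous with compact convex values. Mazur's lemma therefore gives, on any measurable set,

\[
v_n\to v\text{ a.e.},\quad \sigma_n\in\beta(\cdot,v_n),\quad\sigma_n\rightharpoonup\sigma\text{ in }L^1\quad\Longrightarrow\quad\sigma\in\beta(\cdot,v). \tag{1.1}
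\]

## 2. PRELIMINARY RESULTS

**2.1.** A measurable function \(w\) is *quasi-bounded*, written \(w\in\mathcal Q\), if for every \(\varepsilon>0\) there are \(c\ge0\) and \(\lambda\in\mathcal M_+\) with

\[
|w|\le c+G\lambda\ \text{ a.e.},\qquad\|\lambda\|\le\varepsilon
\]

(compare Arsove and Leutwiler [1]). The class \(\mathcal Q\) is a vector space. It contains \(L^\infty\), \(G(L^1)\), and every function dominated by one of its members. Moreover \(w\in\mathcal Q\) as soon as, for every \(\varepsilon\), one has \(|w|\le w_\varepsilon+G\lambda_\varepsilon\) with \(w_\varepsilon\in\mathcal Q\) and \(\|\lambda_\varepsilon\|\le\varepsilon\).

**Lemma 1.** *Let \(\Psi:\mathbb R^n\to\mathbb R\) be continuous and positively homogeneous of degree one. For \(\nu\in\mathcal M^n\) and \(s\in\mathcal Q\),*

\[
\Psi(G\nu+s)-G(\Psi(\nu))\in\mathcal Q .
\]

*In particular \(G|\nu|-|G\nu|\in\mathcal Q\).*

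*Proof.* Replace \(\Psi\) by a Lipschitz homogeneous function within \(\varepsilon\) of it on the unit sphere. The expression changes by at most \(\varepsilon(2G|\nu|+|s|)\). So we may suppose \(\Psi\) Lipschitz, and then \(s=0\).

Write \(\nu=zm\) with \(m=|\nu|\). Replacing \(z\) by \(z'\) changes the expression by at most \(C\,G(|z-z'|m)\), so we may suppose \(z\) continuous on \(\overline\Omega\). For \(a\in C(\overline\Omega)\),

\[
|G(am)(x)-a(x)Gm(x)|\le\int G(x,y)|a(y)-a(x)|\,dm(y)\le\varepsilon\,Gm(x)+C_\varepsilon .
\]

Thus \(\Psi(G(zm))\equiv\Psi(z\,Gm)=\Psi(z)\,Gm\equiv G(\Psi(z)m)\) modulo \(\mathcal Q\). ∎

**2.2.** The following is a localized form of Kato's inequality for vector functions.

**Lemma 2.** *Let \(-\Delta w+\tau=0\) on \(D\), let \(\nu\in\mathcal M^d\), and put \(v=G\nu+w\). Let \(H=c+G\lambda+Gf\), where \(c\ge0\), \(|\nu|\le\lambda\in\mathcal M_+\) and \(0\le f\in L^1\). Suppose that \(v\) or \(H\) is bounded on \(D\), and that*

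\[
|v|\le H\ \text{ a.e. outside }D,\qquad \tau\cdot v\ge-f|v|\ \text{ a.e. on }D\cap\{|v|>H\}.
\]

*Then \(|v|\le H\) a.e.*

*Proof.* It suffices to treat \(c>0\). If \(|v|\le R\) on \(D\), replace \(D\) by \(D\cap\{H<R\}\). We may thus suppose \(H\) bounded on \(D\). By Lemma A1 of the Appendix, \(\nabla v\) and \(\nabla H\) belong to \(L^2(D)\).

Put \(\rho=\min\{(|v|-H)^+,1\}\) and \(\varphi=\rho\,v/|v|\). Since \(c>0\), these are Lipschitz functions of \((v,H-c)\), so they lie in \(W_0^{1,1}\). They are bounded, vanish outside \(D\), and have square integrable gradients. Hence they belong to \(\mathcal T(D)\).

As \(\nabla v\cdot\nabla(v/|v|)\ge0\), Lemma A1 gives

\[
\int\nabla|v|\cdot\nabla\rho\le\int\nabla v\cdot\nabla\varphi
=\int\nabla G\nu\cdot\nabla\varphi-\int\tau\cdot\varphi
\le\int\nabla G\lambda\cdot\nabla\rho+\int f\rho=\int\nabla H\cdot\nabla\rho .
\]

Therefore \(\int|\nabla\rho|^2\le0\), and \(\rho=0\). ∎

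**Corollary 3.** *Let \(m\in\mathcal M_+\) and \(w\in\mathcal Q\). Suppose that \(-\Delta w+\tau=0\) on \(\{Gm<k\}\) for every \(k\), and that \(\tau\cdot(G\nu+w)\ge0\). Then \(|G\nu+w|\le G|\nu|\).*

*Proof.* Let \(|w|\le c+G\lambda\) and \(m'=m+|\nu|+\lambda\). Apply Lemma 2 with \(D=\{Gm'<k\}\) and \(H=G(|\nu|+\lambda+ck^{-1}m')\). Let \(k\to\infty\), and then \(\|\lambda\|\to0\). ∎

**2.3.** For \(\mu\in\mathcal M^d\) put \(D_k=\{G|\mu|<k\}\).

**DEFINITION.** A function \(u\) is a *solution* of \((P_\mu)\) if, for some measurable selection \(\sigma\) of \(\beta(\cdot,u)\),

**(S1)** \(|u|\le G|\mu|\), and \(-\Delta(u-G\mu)+\sigma=0\) on \(D_k\) for every \(k\);

**(S2)** \(u-G\mu\in\mathcal Q\).

It is a *weak solution* if \(u=G(\mu-\sigma)\) for an integrable selection \(\sigma\), which is the notion used in [8]. We denote by \(\mathcal G\) the set of \(\mu\) for which a solution exists.

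*Comment.* Condition (S1) is the equation off the polar set \(\{G|\mu|=\infty\}\), and (S2) says that no mass is lost or created on that set. This splitting is modelled on the renormalized solutions of [9] and the probabilistic solutions of [19].

We shall sometimes use:

**(H4)** There are \(a\in L^1\) and a convex \(\Phi\in C^2(\mathbb R^d)\), with bounded gradient, \(\Phi(0)=0\) and \(\nabla\Phi(0)=0\), such that \(\nabla\Phi(z)\cdot\sigma\ge|\sigma|-a(x)\) for \(\sigma\in\beta(x,z)\).

If \(\sigma\cdot z\ge c|\sigma||z|\) on the graph for some \(c>0\), then (H4) holds with a multiple of \(\Phi_0(z)=\sqrt{1+|z|^2}-1\). This covers \(d=1\).

**Proposition 4.** (1) *If \(u,u'\) solve \((P_\mu),(P_{\mu'})\), then \(|u-u'|\le G|\mu-\mu'|\). In particular the solution is unique.*

(2) *The weak solutions are exactly the solutions with \(\sigma\in L^1\).*

(3) *Every solution satisfies \(\sigma\cdot u/(1+|u|)\in L^1\). Under (H4), every solution is a weak solution.*

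*Proof.* (1) Apply Corollary 3 with \(m=|\mu|+|\mu'|\), \(\nu=\mu-\mu'\) and \(\tau=\sigma-\sigma'\).

(2) Let \(u\) be a weak solution and \(w=-G\sigma\in\mathcal Q\). By Lemma A1(2), \(-\Delta w+\sigma=0\) on every set where \(w\) is bounded. Corollary 3 with \(m=|\sigma|\) gives \(|u|\le G|\mu|\). So \(w\) is bounded on \(D_k\), and (S1) holds.

Conversely, if \(u\) is a solution with \(\sigma\in L^1\), apply Corollary 3 to \(w=u-G\mu+G\sigma\), with \(m=|\mu|+|\sigma|\), \(\nu=0\) and \(\tau=0\).

(3) Let \(\Phi\) be \(\Phi_0\) or the function in (H4), and let \(h=G|\mu|\). Test (S1) with \(\eta(h/n)\nabla\Phi(u)\). Convexity of \(\Phi\) and Lemma A1(1) give

\[
\int\eta(h/n)\,\nabla\Phi(u)\cdot\sigma\le C\|\mu\|-\frac1n\int\eta'(h/n)\,\nabla h\cdot\nabla(\Phi\circ u).
\]

Since \(|\Phi(u)|\le Ch\), the function \(\xi=n^{-1}\eta'(h/n)\Phi(u)\) lies in \(\mathcal T(D_{2n})\) and is bounded independently of \(n\). The last term equals

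\[
-\int\nabla h\cdot\nabla\xi+\frac1{n^2}\int\eta''(h/n)\,\Phi(u)\,|\nabla h|^2,
\]

which is at most \(C\|\mu\|\) by Lemma A1(1). The function \(\nabla\Phi(u)\cdot\sigma\) has an integrable lower bound, so it is integrable by Fatou's lemma. Both assertions follow. ∎

**2.4.** We now attach a candidate solution to every measure.

**Proposition 5.** *Let \(\mu\in\mathcal M^d\).*

(1) *For each integer \(k\ge1\) there is \(w_k\in\mathcal T(D_k)\) such that \(u_k=G\mu+w_k\) satisfies \(|u_k|\le G|\mu|\), and \(-\Delta w_k+\sigma_k=0\) on \(D_k\) with \(\sigma_k\in\beta(\cdot,u_k)\).*

(2) *A subsequence of \((u_k)\) converges a.e. to a function \(\bar u\) satisfying* (S1).

(3) *For every \(\mu'\in\mathcal G\), with solution \(u'\), one has \(|\bar u-u'|\le G|\mu-\mu'|\).*

*Proof.* Put \(h=G|\mu|\).

(1) Let \(\beta_n\) be the Yosida approximation of index \(1/n\), and let \(P\) be the projection onto the closed ball of radius \(k\). The Carathéodory function

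\[
\gamma_n(x,z)=(1+b_k(x)/n)^{-1}\beta_n(x,Pz)
\]

satisfies \(|\gamma_n|\le\min(n,b_k)\) and \(\gamma_n(x,z)\cdot z\ge0\). Schauder's theorem gives \(w^n\in H_0^1\), vanishing outside \(D_k\), with \(-\Delta w^n+\gamma_n(\cdot,u^n)=0\) on \(D_k\), where \(u^n=G\mu+w^n\).

Lemma 2 with \(H=h\) gives \(|u^n|\le h\). So \(Pu^n=u^n\) on \(D_k\), \(|w^n|\le2k\), and \(\int|\nabla w^n|^2\le2k\|b_k\|_1\). Along a subsequence, \(w^n\) converges a.e. and weakly in \(H_0^1\), while \(\gamma_n(\cdot,u^n)\) and \(\beta_n(\cdot,u^n)\) have a common weak limit in \(L^1(D_k)\). Since \(\beta_n(x,z)\in\beta(x,z-\beta_n(x,z)/n)\), we conclude by (1.1).

(2) Let \(k\ge2l\) and \(\chi=\eta(h/l)\). Test with \(\chi^2u_k\). Using \(\sigma_k\cdot u_k\ge0\) and Lemma A1(1), we get

\[
\int\chi^2|\nabla u_k|^2\le C\int|u_k|^2|\nabla\chi|^2+Cl\|\mu\|\le Cl\|\mu\| .
\]

Also \(|\sigma_k|\le b_l\) on \(D_l\). Along a diagonal subsequence, \(u_k\to\bar u\) a.e. and, for every \(l\), \(\eta(h/l)u_k\) converges weakly in \(H_0^1\) and \(\sigma_k\) converges weakly in \(L^1(D_l)\). The integral identity on \(D_l\) passes to the limit, and (1.1) applies.

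It remains to check that \(\bar u\in W_0^{1,1}\). Its gradient is defined on each \(D_l\), and \(\int_{D_l}|\nabla\bar u|^2\le Cl\). Since \(h\in L^p\) for some \(p>1\),

\[
\int_{\{2^i\le h<2^{i+1}\}}|\nabla\bar u|\le C\,2^{i(1-p)/2},
\]

so \(\nabla\bar u\in L^1\). Moreover \(|\bar u|\,|\nabla(\eta(h/l))|\le C|\nabla h|1_{\{h>l\}}\). Hence \(\eta(h/l)\bar u\to\bar u\) in \(W^{1,1}\).

(3) Let \(w'=u'-G\mu'\), with \(|w'|\le c+G\lambda\). Put \(D=D_k\cap\{G|\mu'|<k^2\}\). Outside \(D\),

\[
|w_k-w'|\le G\lambda+c+2k\,1_{D_k}\le G\lambda_k,\qquad \lambda_k=\lambda+\frac ck|\mu|+\frac{c+2k}{k^2}|\mu'| .
\]

Lemma 2, applied to \(v=u_k-u'\), gives \(|u_k-u'|\le G(|\mu-\mu'|+\lambda_k)\). Let \(k\to\infty\), and then \(\|\lambda\|\to0\). ∎

## 3. DESCRIPTION OF \(\mathcal G\)

**Theorem 6.** *Assume (H1) and (H2).*

(1) *The set \(\mathcal G\) is norm closed. If \(\mu'\in\mathcal G\) and \(G(\mu-\mu')\in\mathcal Q\), then \(\mu\in\mathcal G\).*

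(2) *If \(\mu_1,\mu_2\in\mathcal G\) and \(\theta:\Omega\to[0,1]\) is Borel, then \(\theta\mu_1+(1-\theta)\mu_2\in\mathcal G\).*

(3) *For each \(m\in\mathcal M_+\) there is a measurable multifunction \(\Gamma_m\), with closed convex values containing \(0\), such that for \(z\in L^1(m;\mathbb R^d)\)*

\[
zm\in\mathcal G\iff z(x)\in\Gamma_m(x)\quad m\text{-a.e.}
\]

*One has \(\Gamma_m=\mathbb R^d\) \(m\)-a.e. on \(\{Gm<\infty\}\).*

(4) *The measure \(zm\) has a unique nearest point in \(\mathcal G\). Its density with respect to \(m\) is the projection of \(z(x)\) onto \(\Gamma_m(x)\), and*

\[
\operatorname{dist}(zm,\mathcal G)=\int\operatorname{dist}(z(x),\Gamma_m(x))\,dm(x).
\]

*Remarks.* (1) Under (H4) the theorem describes the data for which a weak solution exists.

(2) Assertion (2) is the measurable counterpart of the PCU-stability of [7]. Its proof adapts the classical argument that the fixed points of a nonexpansive map in a Hilbert space form a convex set.

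(3) Assertion (4) is a vector version of [8, Corollary 6]. We do not claim that approximation schemes select this nearest measure.

*Proof.* In (1) and (2), let \(\bar u\) be attached to \(\mu\) by Proposition 5. We only have to verify (S2).

(1) For every \(\mu'\in\mathcal G\),

\[
|\bar u-G\mu|\le|u'-G\mu'|+2G|\mu-\mu'| .
\]

This proves that \(\mathcal G\) is closed. If \(G(\mu-\mu')\in\mathcal Q\), then \(G|\mu-\mu'|\in\mathcal Q\) by Lemma 1, which gives the second assertion.

(2) Let \(\mu=\theta\mu_1+(1-\theta)\mu_2\), and let \(u_i\) solve \((P_{\mu_i})\). For \(a,a_1,a_2\in\mathbb R^d\) and \(r_1,r_2\in\mathbb R\) define

\[
\Psi=\min_{0\le t\le1}\Big\{|a-ta_1-(1-t)a_2|+\big[tr_1^2+(1-t)r_2^2-t(1-t)|a_1-a_2|^2\big]_+^{1/2}\Big\}.
\]

This function is continuous and positively homogeneous. It vanishes when \(a\in[a_1,a_2]\) and \(r_i=|a-a_i|\). Hence \(\Psi(\nu)=0\) for

\[
\nu=(\mu,\ \mu_1,\ \mu_2,\ |\mu-\mu_1|,\ |\mu-\mu_2|).
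\]

On the other hand, the identity

\[
|y-ta_1-(1-t)a_2|^2=t|y-a_1|^2+(1-t)|y-a_2|^2-t(1-t)|a_1-a_2|^2
\]

shows that \(|y-a|\le\Psi\) whenever \(|y-a_i|\le r_i\) for \(i=1,2\). By Proposition 5(3),

\[
|\bar u-G\mu_i|\le G|\mu-\mu_i|+s_i,\qquad s_i=|u_i-G\mu_i|\in\mathcal Q .
\]

Therefore \(|\bar u-G\mu|\le\Psi\big(G\nu+(0,0,0,s_1,s_2)\big)\). The right side is quasi-bounded by Lemma 1.

(3) By (1) and (2), the set \(\{z\in L^1(m;\mathbb R^d):zm\in\mathcal G\}\) is closed, convex and decomposable. It contains \(0\). By Hiai and Umegaki [15], such a set consists of the integrable selections of a measurable multifunction with closed convex values.

Let \(\lambda\) be the restriction of \(m\) to the relatively closed set \(\{Gm\le k\}\). The Maria–Frostman maximum principle gives

\[
G\lambda\le k\quad\text{in }\Omega. \tag{3.1}
\]

By (1), \(z\lambda\in\mathcal G\) for every \(z\in\mathbb R^d\). This proves the last assertion.

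(4) If \(\nu\in\mathcal G\), its absolutely continuous part \(\nu_a\) with respect to \(m\) belongs to \(\mathcal G\) by (2). Moreover \(\|zm-\nu\|=\|zm-\nu_a\|+\|\nu-\nu_a\|\). It remains to minimize pointwise. The projection is measurable, and it is integrable because \(0\in\Gamma_m\). ∎

For subdifferentials there is a sufficient condition in terms of a weighted energy. It involves no bound on \(|\partial j|\).

**Proposition 7.** *Assume (H3). Let \(\mu\in\mathcal M^d\) and \(m\in\mathcal M_+\). Suppose there is a Borel set \(S\) such that*

\[
1_{\Omega\setminus S}\,G\mu\in\mathcal Q,\qquad\int_S\frac{j(x,G\mu)}{1+Gm}\,dx<\infty .
\]

*Then \(\mu\in\mathcal G\).*

*Proof.* Put \(f=1_S\,j(\cdot,G\mu)/(1+Gm)\) and fix \(\varepsilon>0\). By Lemma 1 there are \(c\) and \(\lambda\), with \(\|\lambda\|\le\varepsilon\), such that \(2G|\mu|\le c+G\lambda\) outside \(S\). Set

\[
H=c+\varepsilon+G(\lambda+\varepsilon m)+G(f/\varepsilon).
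\]

Let \(w_k\) be as in Proposition 5. Since \(|w_k|\le2G|\mu|\), the set \(\{|w_k|>H\}\) is contained in \(S\). On this set the subgradient inequality gives

\[
\sigma_k\cdot w_k\ge-j(\cdot,G\mu)=-f\,(1+Gm)\ge-(f/\varepsilon)|w_k| .
\]

Lemma 2 with \(\nu=0\) yields \(|w_k|\le H\). Hence \(|\bar u-G\mu|\le H\). As \(\varepsilon\) is arbitrary, (S2) holds. ∎

## 4. COMPUTATION OF \(\Gamma_m\)

In this section (H3) is assumed, \(m\in\mathcal M_+\) is fixed, and \(h=Gm\). For \(z\in\mathbb R^d\) and \(\varepsilon,t\ge0\) put

\[
j_{z,\varepsilon}(y,t)=\min\{j(y,\xi):|\xi-tz|\le\varepsilon t\}.
\]

This function is convex in \(z\). It is convex and nondecreasing in \(t\), and vanishes at \(t=0\).

Let \((X_t,P_x)\) be Brownian motion with generator \(\Delta\), killed at its exit time \(T\) from \(\Omega\). The first test at the point \(x\) is

\[
P_x\text{-a.s. there is }\delta>0\text{ with }\quad\int_0^\delta\frac{j_{z,\varepsilon}(X_t,h(X_t))}{(1+h(X_t))^2}\,dt<\infty. \tag{B}
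\]

For the second, let \(\omega_N\) be the area of the unit sphere of \(\mathbb R^N\). For \(\lambda\in\mathcal M_+\) put

\[
U^\lambda_r(y)=\frac1{\omega_N}\int_r^1\frac{\lambda(B(y,s))}{s^{N-1}}\,ds,\qquad M(x,r)=1+\max_{|y-x|\le r}U_r^m(y).
\]

When \(j\) does not depend on the space variable, the second test is

\[
\int_0^1\frac{j_{z,\varepsilon}(M(x,r))}{M(x,r)^2}\,r\,dr<\infty. \tag{W}
\]

Let \(E^B(x)\), respectively \(E^W(x)\), be the set of \(z\) which pass the test for every \(\varepsilon>0\). These sets are convex. They are closed because \(j_{z,2\varepsilon}\le j_{z',\varepsilon}\) for \(|z-z'|\le\varepsilon\).

The finite length condition is:

**(H5)** For every \(z\) and \(\varepsilon>0\) there are \(C\), \(t_0>0\) and a map \(\zeta\) of bounded variation on \([t_0,\infty)\) such that \(|\zeta(t)-z|\le2\varepsilon\) and \(j(y,t\zeta(t))\le Cj_{z,\varepsilon}(y,t)\) for all \(y\) and all \(t\ge t_0\).

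**Theorem 8.** *Assume (H3). Let \(E=E^B\), or let \(E=E^W\) if \(j\) does not depend on the space variable. For \(m\)-almost every \(x\):*

(1) \(\Gamma_m(x)\subset E(x)\);

(2) \(\Gamma_m(x)=E(x)\) *if \(E(x)\) has an interior point;*

(3) \(\Gamma_m(x)=E(x)\) *if (H5) holds.*

*Remarks and Comments.* (1) Condition (H5) holds with a constant \(\zeta\) if \(d=1\). The same is true if \(j(y,z)=F(y,\gamma(z))\) with \(\gamma\) sublinear and \(F(y,\cdot)\) nondecreasing.

(2) It also holds if \(j(y,z)=a(y)j_0(z)\) with \(j_0\) definable in an o-minimal structure on the real field. Take for \(\zeta(t)\) the minimizer of least norm of \(j_0(t\,\cdot)\) on the closed ball of center \(z\) and radius \(\varepsilon\). Its coordinates are bounded and definable, hence eventually monotone by the monotonicity theorem [11]. By Wilkie's theorem [23], this covers all \(j_0\) built from semialgebraic functions, \(\exp\) and \(\log\).

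(3) For a scalar power, (W) amounts to the finiteness of a Wolff potential [14]. Path integrals of the kind (B) are used for scalar equations by Dynkin [12]. Assertion (2) parallels [7, Proposition 6(3)].

We use three classical facts (Doob [10]).

**(P1)** Bounded excessive functions are superharmonic. A nonnegative superharmonic function is a.s. right continuous along \(X\), and bounded along \(X\) on \([t_0,T)\) for every \(t_0>0\).

**(P2)** (Fatou–Naïm–Doob.) Let \(\lambda\in\mathcal M_+\), and let \(d\lambda/dm\) be the density of its absolutely continuous part. For \(m\)-a.e. \(x\) with \(h(x)=\infty\), \(P_x\)-a.s., \((G\lambda/h)(X_t)\to(d\lambda/dm)(x)\) as \(t\downarrow0\).

**(P3)** (Balayage.) For \(\lambda\in\mathcal M_+\) and a Borel set \(F\) there is \(\lambda^F\in\mathcal M_+\) such that \(G\lambda^F=G\lambda\) a.e. on \(F\) and

\[
\|\lambda^F\|=\int P_x\big(X_t\in F\text{ for some }0<t<T\big)\,d\lambda(x).
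\]

**Lemma 9.** *Fix \(z\), \(\varepsilon\ge0\) and \(0<\theta<1\), and put \(J=j_{z,\varepsilon}\). The set of \(x\) at which (B) holds is covered by countably many Borel sets \(A\) with the following property. For \(\lambda=1_Am\) there is a Borel set \(S\) such that*

\[
1_{\Omega\setminus S}\,G\lambda\in\mathcal Q,\qquad\int_S\frac{J(y,\theta G\lambda)}{1+h}\,dy<\infty .
\]

*The same is true for (W) when \(j\) does not depend on the space variable.*

*Proof.* (a) *Test (B).* Let \(V=J(\cdot,h)/(1+h)^2\), with \(V=0\) where \(h=\infty\). Define

\[
g(x)=\mathbb E_x\int_0^T\exp\Big(-\int_0^tV(X_s)\,ds\Big)dt .
\]

Then \(g(x)>0\) wherever (B) holds. By the Markov property,

\[
G(Vg)(x)=\mathbb E_x\int_0^T\!\!\int_0^tV(X_s)\,e^{-\int_s^tV(X_r)dr}\,ds\,dt\le\mathbb E_xT=G1(x).
\]

Integrating against \(m\) gives \(\int Vgh\,dy<\infty\). The Markov property also gives

\[
\mathbb E_x\big[(G1-g)(X_s);\,s<T\big]=\mathbb E_x\int_{s\wedge T}^T\big(1-e^{-\int_s^tV(X_r)dr}\big)dt,
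\]

which increases to \((G1-g)(x)\) as \(s\downarrow0\). So \(G1-g\) is excessive, and \(g\) is right continuous along \(X\).

Take \(A=S=\{g>1/n\}\). The required integral converges on \(S\cap\{h>1\}\) because \(\int Vgh<\infty\). It converges on \(\{h\le1\}\) by (H3).

Let \(F_k=\{G\lambda>k\}\setminus S\). By (P1), a path starting in \(A\) stays in \(S\) for some time, and \(G\lambda\) is bounded along it afterwards. So it misses \(F_k\) for large \(k\). By (P3) and dominated convergence, \(\|\lambda^{F_k}\|\to0\). Since \(1_{\Omega\setminus S}G\lambda\le k+G\lambda^{F_k}\), this function is quasi-bounded.

(b) *Test (W).* Take \(S=\Omega\). Let \(A\) be the set of \(x\) with \(\operatorname{dist}(x,\partial\Omega)>1/n\) at which the integral (W) is at most \(n\). It is Borel, since \(M\) is continuous. Fix \(\theta<\theta'<1\). For a.e. \(y\),

\[
\frac{J(\theta'U_0^\lambda(y))}{1+U_0^m(y)}\le\int_0^1\frac{J'(\theta'U_r^\lambda(y))}{1+U_r^m(y)}\,\frac{\lambda(B(y,r))}{\omega_Nr^{N-1}}\,dr .
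\]

Let \(|y-x|\le r\) and \(M=M(x,r)\). Convexity gives \(J'(\theta'U_r^\lambda(y))\le J(M)/((1-\theta')M)\). Lemma A2(1) gives \(1+U_r^m(y)\ge M/C\). By Fubini's theorem,

\[
\int_\Omega\frac{J(\theta'U_0^\lambda)}{1+U_0^m}\,dy\le C\int_A\int_0^1\frac{J(M(x,r))}{M(x,r)^2}\,r\,dr\,dm(x)<\infty .
\]

On a compact neighborhood of \(\overline A\) in \(\Omega\), Lemma A2(2) gives \(J(\theta G\lambda)\le C+J(\theta'U_0^\lambda)\) and \(1+U_0^m\le C(1+h)\). Outside that neighborhood \(G\lambda\) is bounded. ∎

*Proof of Theorem 8.* (1) There are countably many bounded measurable selections of \(\Gamma_m\) whose values are dense in \(\Gamma_m(x)\) for \(m\)-a.e. \(x\). Since \(E(x)\) is closed, it suffices to treat one such selection \(z\). Let \(u\) solve \((P_{zm})\).

We have \(|u|\le Ch\) and \(j(\cdot,u)\le\sigma\cdot u\). So Proposition 4(3) gives

\[
j(\cdot,u)/(1+h)\in L^1. \tag{4.1}
\]

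Put \(F=j(\cdot,u)/(1+h)^2\). Then \(\int GF\,dm=\int Fh\,dy<\infty\), so \(GF<\infty\) \(m\)-a.e. By (S2) we may choose \(c_n\) and \(\lambda_n\) with

\[
|u-G(zm)|\le c_n+G\lambda_n,\qquad\sum\|\lambda_n\|<\infty. \tag{4.2}
\]

Then \(d\lambda_n/dm\to0\) \(m\)-a.e.

(a) *Points where \(h(x)<\infty\).* By Lemma A2, \(M(x,\cdot)\) is bounded, so (W) holds. For (B), put \(a_R=\max_{|\xi|\le R}j(\cdot,\xi)\in L^1\). By (3.1) and the symmetry of \(G\), \(Ga_R(x)<\infty\) for all \(R\) at \(m\)-a.e. such \(x\). Since \(h(X_t)\to h(x)\), (B) follows.

(b) *Test (B) where \(h(x)=\infty\).* For \(m\)-a.e. such \(x\), (P2) and (4.2) show that a.s. \((u/h)(X_t)\to z(x)\) as \(t\downarrow0\), outside a null set of times. So the integrand in (B) is at most \(F(X_t)\) for almost all small \(t\). Finally, \(\mathbb E_x\int_0^TF(X_t)\,dt=GF(x)<\infty\).

(c) *Test (W) where \(h(x)=\infty\).* Here \(U_r^m(x)\to\infty\) as \(r\to0\). Hence \(U_r^\lambda(x)/U_r^m(x)\) tends to \(\lim_{s\to0}\lambda(B(x,s))/m(B(x,s))\) whenever this limit exists. By (4.2),

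\[
|u-z(x)h|\le c_n+G\big(\lambda_n+|z-z(x)|m\big).
\]

Write \(M=M(x,r)\). The Besicovitch differentiation theorem and Lemma A2(3) show that, for \(m\)-a.e. such \(x\),

\[
r^{-N}\int_{B(x,2r)}|u-z(x)h|=o(M),\qquad r^{-N}\int_{B(x,2r)}h\le CM. \tag{4.3}
\]

Fix \(0<\varepsilon<1\), put \(\theta=1-\varepsilon\), and choose \(0<\delta<1\) with \((1+\delta)^{2-N}>\theta\). Let \(y_r\) realize the maximum defining \(M\). For small \(r\), Lemma A2(1),(2) give \(h\ge\theta M\) on \(B(y_r,\delta r)\).

By (4.3) and Chebyshev's inequality, for small \(r\) at least a quarter of this ball consists of points \(y\) with

\[
|y-x|\ge\delta r/2,\qquad h(y)\le C'M,\qquad|u(y)-z(x)h(y)|\le\varepsilon h(y).
\]

At these points \(j(u)\ge j_{z(x),\varepsilon}(\theta M)\ge j_{z(x),\varepsilon'}(M)\), where \(\varepsilon'=\varepsilon(1+|z(x)|)\). Therefore

\[
\frac{j_{z(x),\varepsilon'}(M)}{M^2}\,r\le Cr^{1-N}\int_{\{\delta r/2\le|y-x|\le2r\}}F\,dy .
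\]

Integrate over small \(r\). Since \(|x-y|^{2-N}\le CG(x,y)\) near \(x\), the result is at most \(C\,GF(x)<\infty\). Thus \(z(x)\in E^W(x)\).

(2) Apply Lemma 9 with \(\varepsilon=0\), and then Proposition 7 to \(\theta z\lambda\), for rational \(z\) and \(\theta\). Letting \(\theta\to1\), we find that for \(m\)-a.e. \(x\) every rational \(z\) which passes the test with \(\varepsilon=0\) belongs to \(\Gamma_m(x)\).

Let \(z\) be a rational interior point of \(E(x)\). It is interior to a simplex with vertices \(z_0,\dots,z_d\in E(x)\). It stays inside when each vertex is moved by at most some small \(\varepsilon\). Hence

\[
j(y,tz)\le\sum_ij_{z_i,\varepsilon}(y,t),
\]

and \(z\) passes the test with \(\varepsilon=0\). So \(z\in\Gamma_m(x)\). Such points are dense in \(E(x)\).

(3) Fix rational \(z\) and \(0<\varepsilon<1/2\). Take \(\zeta\) from (H5) and extend it by \(0\) to \((0,t_0)\). Let \(\kappa\) be a smooth probability density supported in \((1-2\varepsilon,1-\varepsilon)\), and put

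\[
\psi(t)=\int\kappa(s)\,st\,\zeta(st)\,ds .
\]

By Jensen's inequality,

\[
j(y,\psi(t))\le Cj_{z,\varepsilon}(y,(1-\varepsilon)t). \tag{4.4}
\]

The function \(Y(s)=e^{-s}\psi(e^s)\) is the convolution of \(\zeta\circ\exp\), which has bounded variation, with a test function. So \(\psi\) is smooth, vanishes near \(0\), and

\[
\int_0^\infty|\psi''|\,dt=\int_{\mathbb R}|Y'+Y''|\,ds<\infty .
\]

Moreover \(\psi(t)/t\) has a limit \(z^*\) at infinity, with \(|z^*-z|\le2\varepsilon(1+|z|)\).

Let \(A\), \(\lambda\), \(S\) be given by Lemma 9 with \(\theta=1-\varepsilon\). By Lemma A1(3), \(\psi(G\lambda)=G\nu\) for some \(\nu\in\mathcal M^d\). Since \(|G\nu|\le CG\lambda\), inequality (4.4) and Proposition 7 give \(\nu\in\mathcal G\).

For every \(\delta>0\) we have \(|\psi(t)-tz^*|\le\delta t+C_\delta\). So \(G(\nu-z^*\lambda)\in\mathcal Q\), and \(z^*\lambda\in\mathcal G\) by Theorem 6(1). This means that \(z^*\in\Gamma_m(x)\) for \(m\)-a.e. \(x\in A\).

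Thus, outside one \(m\)-null set, every rational pair \((z,\varepsilon)\) with \(0<\varepsilon<1/2\) which passes the test at \(x\) satisfies

\[
\operatorname{dist}(z,\Gamma_m(x))\le2\varepsilon(1+|z|).
\]

If \(z_0\in E(x)\), the pair \((z,\varepsilon)\) passes the test whenever \(|z-z_0|\le\varepsilon/2\). Letting \(\varepsilon\to0\) gives \(z_0\in\Gamma_m(x)\). ∎

## 5. EXAMPLES

**EXAMPLE 1** (systems of Toda type). Let \(\alpha_1,\dots,\alpha_n\) be any vectors of \(\mathbb R^d\), and consider

\[
-\Delta u+\sum_i\alpha_i\,(e^{\alpha_i\cdot u}-1)=\mu. \tag{5.1}
\]

Put

\[
\gamma(z)=\max_i(\alpha_i\cdot z)^+,\qquad\Theta_m(x)=\limsup_{r\to0}\frac{M(x,r)}{\log(1/r)} .
\]

*For \(\mu=zm\), the Dirichlet problem for (5.1) has a weak solution if and only if \(\gamma(z(x))\,\Theta_m(x)\le2\) \(m\)-a.e., with the convention \(0\cdot\infty=0\).*

For \(N=2\) one has \(\Theta_m(x)=m(\{x\})/2\pi\). The condition then reads \(\alpha_i\cdot\mu(\{x\})\le4\pi\) for all \(i\) and \(x\), which for a single equation is that of [22].

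*Proof.* The potential \(j(z)=\sum(e^{\alpha_i\cdot z}-1-\alpha_i\cdot z)\) satisfies (H3) and (H5).

To check (H4), let \(L(z)=\log\sum e^{\alpha_i\cdot z}\), so that \(\nabla j=e^L\nabla L-\sum\alpha_i\). On the cone \(\{\gamma=0\}\) we have \(L\le\log n\). By Hoffman's bound [16], the distance from \(z\) to this cone is at most \(C\gamma(z)\). Where \(L\ge L_0=1+2\log n\), we have \(0<\gamma\le L\), and convexity gives \(|\nabla L|\ge1/(2C)\). So (H4) holds with \(\Phi=\vartheta\circ L\), where \(\vartheta\) is smooth and convex, vanishes below \(L_0\), and has slope \(2C\) above \(L_0+1\).

It remains to compute \(E^W(x)\). If \(\gamma(z)=0\), then \(j(tz)\le Ct\) and (W) holds. If \(\gamma(z)>0\) and \(\gamma(z)\Theta_m(x)<2\), then \(j(Mz)\le Cr^{\delta-2}\) for some \(\delta>0\), and (W) holds. The case of equality follows because \(E^W(x)\) is closed.

Suppose \(\gamma(z)\Theta_m(x)>2\). For small \(\varepsilon\) and large \(t\) we have \(j_{z,\varepsilon}(t)/t^2\ge e^{at}\), with \(a\Theta_m(x)>2\). Choose \(b>2\) and \(r_k\to0\) such that \(aM(x,r_k)\ge b\log(1/r_k)\). By Lemma A2(1),

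\[
M(x,r)\ge(1+\delta)^{2-N}M(x,r_k)-C\qquad\text{for }(1-\delta)r_k\le r\le r_k .
\]

For small \(\delta\), the integrals in (W) over these intervals tend to infinity. ∎

**EXAMPLE 2** (semialgebraic potentials). Let \(j:\mathbb R^d\to[0,\infty)\) be convex and semialgebraic, with \(j(0)=0\). As \(t\to\infty\), \(t+j_{z,\varepsilon}(t)\) is comparable to a power \(t^{1+q(z,\varepsilon)}\). Only finitely many exponents occur in a semialgebraic family [21]. Put \(q(z)=\max_{\varepsilon>0}q(z,\varepsilon)\). The sets \(\{q\le a\}\) form a finite chain of closed convex cones.

*A measure \(\mu\) belongs to \(\mathcal G\) if and only if, for each value \(a>1\) of \(q\), the restriction of \(|\mu|\) to \(\{q(d\mu/d|\mu|)=a\}\) vanishes on the sets of zero \(W^{2,a/(a-1)}\)-capacity.*

*Proof.* Take \(m=|\mu|\). By Theorem 8(3), \(z\in\Gamma_m(x)\) means that \(\int_0^1M^{q(z)-1}r\,dr<\infty\). This is automatic if \(q(z)\le1\).

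Let \(a>1\). By Theorem 8 with \(d=1\) and Proposition 4, \(\int_0^1M^{a-1}r\,dr\) is finite \(m\)-a.e. on a Borel set \(A\) exactly when \(-\Delta v+|v|^{a-1}v=1_Am\) has a weak solution. By Baras and Pierre [3], this holds exactly when \(1_Am\) vanishes on the sets of zero \(W^{2,a/(a-1)}\)-capacity. ∎

In the last two examples \(\Omega\) is the unit ball of \(\mathbb R^3\), \(d=2\) and \(m=\delta_0\). Then (W) at the origin becomes

\[
\int_1^\infty j_{z,\varepsilon}(t)\,t^{-5}\,dt<\infty .
\]

**EXAMPLE 3** (rays do not decide). Let

\[
j(z)=z_2^4+\inf_{s>0}\big\{z_1^6s^{-3}+(s-z_2)_+^6\big\}.
\]

This function is finite, convex and semialgebraic. For each \(z\ne0\) one has \(j(tz)\ge c_zt^4\) with \(c_z>0\). So no nonzero Dirac mass is good for the scalar equation obtained by restricting \(j\) to a line through the origin.

However, \(j(at,t^{6/7})\le(1+a^6)t^{24/7}\), so every \((a,0)\) passes the test. The term \(z_2^4\) excludes all other points. Hence

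\[
\Gamma_{\delta_0}(0)=\mathbb R\times\{0\}.
\]

This resembles the rotating lines in the example after [7, Proposition 6], but here \(j\) does not depend on \(x\).

**EXAMPLE 4** ((H5) cannot be dropped). Let \(t_n=n!\), \(e=(1,0)\), and

\[
j(z)=\sum_{n\ge1}t_n^3\,\big(z_1+(-1)^nn^{1/4}z_2-t_n\big)_+ .
\]

The sum is locally finite, so (H3) holds. *Then \(e\in E^W(0)\), but \(e\delta_0\notin\mathcal G\).*

*Proof.* For \(t_n/3\le t<t_{n+1}/3\) take \(\zeta=(1,(-1)^{n+1}n^{-1/4})\). All terms of index at least \(n\) vanish at \(t\zeta\), so \(j(t\zeta)\le4t\,t_{n-1}^3\). For large \(n\), this interval contributes at most \(Cn^{-3}\) to the test. Thus \(e\in E^W(0)\).

Suppose that \(u\) is a solution. By uniqueness it is radial, so \(u=hY(h)\) with \(h=G\delta_0\) and \(|Y|\le1\). The mean of \(G\lambda\) over a sphere centered at \(0\) is at most \(\|\lambda\|h\). Hence (S2) gives \(Y(t)\to e\) as \(t\to\infty\).

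Off the origin \(\Delta u=\sigma\) and \(\sigma\cdot u\ge0\), so \(Y\cdot(tY)''\ge0\). The function \(f=t|Y|^2\) therefore satisfies

\[
f''=2t|Y'|^2+2Y\cdot(tY)''\ge2t|Y'|^2,\qquad0\le f\le t .
\]

It follows that \(0\le f'\le1\), and so

\[
\int_0^\infty t|Y'|^2\,dt\le\tfrac12. \tag{5.2}
\]

By (4.1), \(\int_1^\infty j(tY)\,t^{-5}dt<\infty\). On \([4t_n,8t_n]\) we have

\[
j(tY)\ge t_n^3\,t\,\big(Y_1+(-1)^nn^{1/4}Y_2-\tfrac14\big)_+ .
\]

So for large \(n\) there is \(s_n\in[4t_n,8t_n]\) with \((-1)^nY_2(s_n)\le-\frac12n^{-1/4}\). The Cauchy–Schwarz inequality gives

\[
\int_{s_n}^{s_{n+1}}t|Y'|^2\,dt\ge\frac{(n+1)^{-1/2}}{\log(2n+2)} .
\]

Summing over \(n\) contradicts (5.2). ∎

## APPENDIX

**Lemma A1.** (1) *Let \(|\nu|\le\lambda\in\mathcal M_+\), and suppose \(G\lambda\le k\) on \(D\). Then \(\nabla G\nu\in L^2(D)\) and \(\int_D|\nabla G\lambda|^2\le k\|\lambda\|\). For \(\varphi\in\mathcal T(D)\),*

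\[
\Big|\int\nabla G\nu\cdot\nabla\varphi\Big|\le\int\nabla G\lambda\cdot\nabla|\varphi|\le\|\lambda\|\,\|\varphi\|_\infty .
\]

(2) *If \(f\in L^1\) and \(Gf\) is bounded on \(D\), then \(-\Delta Gf-f=0\) on \(D\).*

(3) *Let \(\lambda\in\mathcal M_+\) and \(\psi\in C^2([0,\infty);\mathbb R^d)\), with \(\psi(0)=0\) and \(\psi''\in L^1\). Then \(\psi(G\lambda)=G\nu\) for some \(\nu\in\mathcal M^d\).*

*Proof.* A subscript \(t\) denotes the action of the Dirichlet heat semigroup. Then \(\nu_t\) is smooth, \(|\nu_t|\le\lambda_t\), \(\|\lambda_t\|\le\|\lambda\|\) and \(G\lambda_t\le G\lambda\). As \(t\to0\), \(G\nu_t\to G\nu\) in \(L^1\) and weakly in \(W_0^{1,p}\) for \(1<p<N/(N-1)\).

(1) Testing with \(\min(G\lambda_t,k)\) gives \(\int_D|\nabla G\lambda_t|^2\le k\|\lambda\|\). The same applies to the positive and negative parts of the components of \(\nu\). So \(\nabla G\nu_t\) and \(\nabla G\lambda_t\) converge weakly in \(L^2(D)\). Now pass to the limit in

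\[
\Big|\int\nu_t\cdot\varphi\Big|\le\int\lambda_t|\varphi|\le\|\lambda\|\,\|\varphi\|_\infty .
\]

(2) We may take \(f\) scalar. Let \(v^t=Gf_t\). Each truncation of \(v^t\) is bounded in \(H_0^1\), so \(\nabla Gf\in L^2(D)\).

Let \(R>\sup_D|Gf|\) and \(\varphi\in\mathcal T(D)\). Test \(-\Delta v^t=f_t\) with \(\eta(|v^t|/R)\varphi\) and let \(t\to0\). This gives

\[
\Big|\int\nabla Gf\cdot\nabla\varphi-\int f\varphi\Big|
\le\limsup_{t\to0}\frac CR\int_{\{R<|v^t|<2R\}}|\nabla v^t|^2
\le C\limsup_{t\to0}\int_{\{|v^t|>R\}}|f_t| .
\]

Since \(f_t\to f\) in \(L^1\), the right side tends to \(0\) as \(R\to\infty\).

(3) With \(v^t=G\lambda_t\), we have \(-\Delta\psi(v^t)=\psi'(v^t)\lambda_t-\psi''(v^t)|\nabla v^t|^2\). Moreover

\[
\int|\psi''(v^t)|\,|\nabla v^t|^2=\int\lambda_t\int_0^{v^t}|\psi''|\le\|\lambda\|\,\|\psi''\|_1 .
\]

So \(-\Delta\psi(v^t)\) is bounded in \(L^1\). Take for \(\nu\) a weak* cluster point as \(t\to0\). ∎

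**Lemma A2.** *Let \(\lambda\in\mathcal M_+\) and \(0<r\le1\).*

(1) *If \(|y-y'|\le\delta r\) with \(0<\delta\le2\), then \(U_r^\lambda(y)\le(1+\delta)^{N-2}U_r^\lambda(y')+C\|\lambda\|\).*

(2) *On each compact subset of \(\Omega\), \(U_0^\lambda-C\|\lambda\|\le G\lambda\le U_0^\lambda+C\|\lambda\|\).*

(3) *If \(B(x,2r)\) lies in a fixed compact subset of \(\Omega\), the mean of \(G\lambda\) over this ball is at most \(C(U_r^\lambda(x)+\|\lambda\|)\).*

*Proof.* For (1), use \(B(y,s)\subset B(y',(1+\delta)s)\) for \(s\ge r\), and change variables.

Put \(K(\rho)=\omega_N^{-1}\int_{\min(\rho,1)}^1s^{1-N}ds\). Then

\[
U_r^\lambda(y)=\int K(\max(|y-\xi|,r))\,d\lambda(\xi).
\]

The difference \(G(y,\xi)-K(|y-\xi|)\) is bounded for \(y\) in a compact subset of \(\Omega\). This proves (2).

For (3) it suffices to take \(\lambda=\delta_\xi\). If \(|x-\xi|\ge4r\), then \(K(|y-\xi|)\le K(|x-\xi|/2)\) on the ball. Otherwise, the mean of \(K(|\cdot-\xi|)\) is at most that of \(K(|\cdot-x|)\), which is at most \(C(1+K(r))\). In both cases the inequality \(K(\rho/2)\le C(1+K(\rho))\) completes the proof. ∎
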